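# Sharp High-Probability Regret for Coordinated Exploration in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the centralized benchmark of Chakraborty, Chua, Das and Juba, in which a controller divides a team among $n$ Gaussian arms and observes all rewards. For standard deviation $\sigma$ and means in a range of width $R_\mu$, they bound the cumulative hindsight regret by $O\big((R_\mu+\sigma)\sqrt{T\ln(nT/\delta)\ln n}\big)$ with probability $1-\delta$. We give a strategy whose regret, with the same probability, is at most
$$\sigma g_n\sqrt T+\left(1-\tfrac1n\right)R_\mu+\sigma\sqrt{2\left(1-\tfrac1n\right)\ln\tfrac1\delta},$$
where $g_n$ is the expected maximum of $n$ independent standard normal variables. For every $n$, each of the three coefficients is the smallest possible. In particular, the price of high confidence does not grow with the horizon and is bounded in the number of arms. We also prove a matching second-order lower bound, and show that multiplicative weights misses the optimal leading constant at every fixed learning rate.

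**Keywords:** multi-agent systems, online learning, minimax regret, high-probability bounds, Gaussian concentration

## 1 Introduction

When a team of agents learns about several sources of reward, a natural yardstick is the performance of a controller that sees everything and directs everyone. Chakraborty et al. [5] use this yardstick for a multi-agent multi-armed bandit (MAB) with costly broadcasts. Their main theorem is a high-probability regret bound for a controller that runs multiplicative weights updates (MWU) on Gaussian rewards. It leaves open how well the best controller can do.

Three things cause regret here. Chance favors some arm over the horizon, the means are initially unknown, and the guarantee must survive unlikely reward sequences. In the bound of [5], both the range of the means and the confidence level multiply $\sqrt T$. We show that only the first cause needs to grow with the horizon. The other two can be paid for once, at the price they would have in a game lasting a single epoch.

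Our strategy gives each arm a share of the team equal to its probability of finishing first, after deducting from its score a penalty proportional to that same share. The penalty allows a sharp Gaussian inequality to be applied in every epoch with no error term, so nothing accumulates over time.

We then prove lower bounds against all strategies. They show that none of the three coefficients can be reduced, and they determine the order of the minimax regret jointly in $n,T,\delta,\sigma$ and $R_\mu$. They also show that, at high confidence, a term of order $\sigma\sqrt{\ln(1/\delta)}$ must be paid on top of the exact leading term.

### 1.1 Related Work

The centralized problem is an instance of prediction with expert advice with unbounded rewards. Cesa-Bianchi et al. [4] and de Rooij et al. [7] obtain regret $O(\sqrt{W\ln n}+M\ln n)$, where $W$ is a cumulative variance and $M$ is the largest range of rewards in one epoch. These bounds already move the largest reward out of the leading term. Moulin et al. [15] remove the range term, and Shibukawa and Ito [18] determine the order of the minimax pseudo-regret under moment conditions. These results hold up to constant factors. Kotłowski [13] and Mourtada and Gaïffas [16] prove optimality results in expectation for bounded stochastic rewards. Our subject is the quantiles of the realized regret, with exact coefficients.

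Additively sharp bounds are known for two experts (Greenstreet et al. [9]) and for one-dimensional online linear optimization (Zhang and Ramdas [22]). For driftless Brownian rewards in continuous time, Harvey et al. [10] obtain regret $\sqrt{2T\ln n}$ almost surely. In continuous time the quadratic variation is deterministic, and the usual replication argument for options makes the regret exactly $\sigma g_n\sqrt T$. The difficulty in our problem is the tail of the discretization error. Cohen and Dolinsky [6] and Dolinsky and Zhang [8] study that error through scaling limits of exponential-utility prices for a fixed payoff. Our bounds are non-asymptotic, uniform in the dimension, and allow unknown drift. We know of no earlier high-probability bound with leading coefficient $g_n$ and a remainder independent of $T$.

Several of our tools are borrowed. The Gaussian-smoothed maximum is the heat potential of Kobzar et al. [12] and a form of random playout [17]. Abernethy et al. [1] discuss both Gaussian smoothing and smoothing by infimal convolution; we compose the two. Our treatment of the means resembles the be-the-leader argument [11]. The Gaussian inequality is the Bobkov–Götze dual [2] of Talagrand's transportation inequality [19], a relative of Maurey's property $(\tau)$ [14]. Vitale [21] used an inequality of this kind to derive concentration of Gaussian suprema, which is essentially the case $T=1$ of our theorem. Lower bounds from identical random experts are classical [3], and changing to another martingale measure is standard in hedging [6, 8].

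## 2 Formal Problem Description

There are $n\ge2$ arms and $T\ge1$ epochs. The reward vector in epoch $t$ is $r_t=\mu+\sigma\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,I_n)$ vectors. The horizon and $\sigma>0$ are known. The mean vector $\mu\in[\mu_{\min},\mu_{\max}]^n$ is unknown, and $R_\mu=\mu_{\max}-\mu_{\min}$.

Before epoch $t$, the controller chooses a probability vector $P_t$, whose entry $P_{i,t}$ is the fraction of the team sent to arm $i$. It may use past rewards and an independent random seed. As in Theorem 1 of [5], fractions are unrestricted and all of $r_t$ is then observed. With $S_t=r_1+\dots+r_t$ and $S_0=0$, the cumulative and time-averaged hindsight regrets per agent are
$$\mathrm{Reg}_T=\max_iS_{i,T}-\sum_{t=1}^T\langle P_t,r_t\rangle,\qquad R_{\rm central}(T)=\frac{\mathrm{Reg}_T}{T}.$$
The best possible guarantee at confidence $1-\delta$ is
$$V(T,\delta)=\inf\big\{v:\text{ some strategy has }\Pr\nolimits_\mu(\mathrm{Reg}_T>v)\le\delta\text{ for all }\mu\in[\mu_{\min},\mu_{\max}]^n\big\}.$$

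Throughout, $Z\sim\mathcal N(0,I_n)$, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the Euclidean norm. We write $g_n=\mathbb E\max_iZ_i$. Recall that $1/\sqrt\pi=g_2\le g_n\le\sqrt{2\ln n}$ and $g_n=\Theta(\sqrt{\ln n})$.

## 3 An Optimal Strategy for the Centralized Multi-Agent MAB

For $y\in\mathbb R^n$, let $\pi_i(y)$ be the probability that coordinate $i$ of $y+Z$ is the largest:
$$\pi_i(y)=\int_{\mathbb R}\Phi'(z)\prod_{j\ne i}\Phi(z+y_i-y_j)\,dz .$$
Given a penalty $\alpha>0$, the controller plays the solution of
$$P_t=\pi\!\left(\frac{S_{t-1}-\alpha P_t}{\sigma\sqrt{T-t+1}}\right).\tag{1}$$
This equation is the optimality condition of a smooth, strongly convex minimization problem, so it has exactly one solution (see Appendix A). The first allocation is uniform, and the rule does not use $R_\mu$.

**Theorem 1.** *Let $n\ge2$, $T\ge1$ and $\delta\in(0,1)$. Run strategy (1) with*
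$$\alpha=\sigma\sqrt{\frac{2\ln(1/\delta)}{1-1/n}}.$$
*Then, with probability at least $1-\delta$,*
$$R_{\rm central}(T)\le\frac{\sigma g_n}{\sqrt T}+\frac{(1-1/n)R_\mu+\sigma\sqrt{2(1-1/n)\ln(1/\delta)}}{T}.$$

Appendix A proves a more general statement, which also covers constrained allocations, correlated arms and sub-Gaussian noise. The main steps are as follows.

*Proof sketch.* Let $U_s(y)=\mathbb E\max_i(y_i+\sigma\sqrt sZ_i)$. Our potential is its Moreau envelope,
$$\Psi_s(x)=\min_y\Big\{U_s(y)+\frac{\|x-y\|^2}{2\alpha}\Big\},$$
and (1) says that $P_t=\nabla\Psi_{T-t+1}(S_{t-1})$. The quadratic cost in this minimum has the same form as the cost in the Gaussian infimum-convolution inequality. That inequality yields
$$\mathbb E\exp\Big(\frac{\alpha}{\sigma^2}\big[\Psi_{s-1}(x+\sigma Z)-\Psi_s(x)-\sigma\langle\nabla\Psi_s(x),Z\rangle\big]\Big)\le1 .$$
Hence the bracketed errors, summed over all epochs, exceed $\sigma^2\ln(1/\delta)/\alpha$ with probability at most $\delta$.

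We follow the potential at $S_t-\mu$ instead of $S_t$. By convexity, the total cost of the unknown means is then at most their cost in the first epoch, $(1-1/n)R_\mu$. Replacing $U$ by $\Psi$ costs $\alpha(1-1/n)/2$ at the two ends of the horizon. The stated $\alpha$ balances the two terms that involve it. $\square$

## 4 Limits on Centralized Strategies

The next theorem applies to all strategies, including randomized ones and those tuned to $R_\mu$ and $\delta$.

**Theorem 2.** *Let $n\ge2$ and $T\ge1$.*

*(a) For every $\delta\in(0,1)$,*
$$V(T,\delta)\ge\sigma\sqrt T\Big(g_n-2\sqrt{\delta/(1-\delta)}\Big).$$

*(b) If $\delta<1/6$, then $V(T,\delta)\ge\sigma\sqrt{1-1/n}\;\Phi^{-1}(1-3\delta)-\sigma\sqrt{2T}$.*

*(c) If $\delta<1/4$, then $V(T,\delta)\ge R_\mu/2-\sigma\sqrt{2T}$. If $\delta<1/(2n)$, then $V(T,\delta)\ge(1-1/n)R_\mu-\sigma\sqrt{2T}$.*

*(d) There are absolute constants $c,\delta_0>0$ such that, whenever $T\ge\ln n$ and $\delta\le\min\{\delta_0,1/T\}$,*
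$$V(T,\delta)\ge\sigma g_n\sqrt T+c\,\sigma\sqrt{\ln(1/\delta)}.$$

*Proof sketch.* With equal means, every strategy has expected regret exactly $\sigma g_n\sqrt T$, which leads to (a). Parts (b) and (c) come from the first epoch. For (d), we add symmetric noise to the leading arm during the last $\Theta(T/\ln n)$ epochs. This leaves the team's expected reward unchanged but raises that of the best arm by order $\sigma\sqrt{\ln(1/\delta)}$. The likelihood ratio is small enough that the increase cannot be confined to an event of probability $\delta$ under the original law. The full proof is in Appendix B. $\square$

**Corollary 1.** *The following hold, with absolute constants in $\Theta(\cdot)$.*

1. *Fix $n$. The inequality $V(T,\delta)\le a_1\sigma\sqrt T+a_2R_\mu+a_3\sigma\sqrt{\ln(1/\delta)}$ holds for all $T,\delta,\sigma,R_\mu$ if and only if*
$$a_1\ge g_n,\qquad a_2\ge1-1/n,\qquad a_3\ge\sqrt{2(1-1/n)}.$$
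2. *For all $n$, $T$ and $\delta\le1/100$,*
$$V(T,\delta)=\Theta\big(R_\mu+\sigma\sqrt{T\ln n+\ln(1/\delta)}\big).$$
3. *Under the conditions of Theorem 2(d), if $R_\mu\le\sigma\sqrt{\ln(1/\delta)}$, then*
$$V(T,\delta)-\sigma g_n\sqrt T=\Theta\big(\sigma\sqrt{\ln(1/\delta)}\big).$$

*Proof.* All upper bounds follow from Theorem 1. For necessity in item 1, let $T\to\infty$ and then $\delta\to0$ in (a), let $R_\mu\to\infty$ in (c), and let $\delta\to0$ in (b). For item 2, part (a) gives $V\ge\sigma g_n\sqrt T/2$. Thus $\sigma\sqrt{2T}=O(V)$, and (b) and (c) give $\sigma\sqrt{\ln(1/\delta)}=O(V)$ and $R_\mu=O(V)$. The lower bound in item 3 is (d). $\square$

The MWU rule of [5] has the form $P_{i,t}\propto\exp(\eta S_{i,t-1})$. No choice of $\eta$ would give Theorem 1.

**Theorem 3.** *For each $n\ge2$ there is $\varepsilon_n>0$ such that, for all sufficiently large $T$ and every $\eta\ge0$, MWU with learning rate $\eta$ on arms with equal means satisfies*
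$$\Pr\big(\mathrm{Reg}_T>\sigma(g_n+\varepsilon_n)\sqrt T\big)>\varepsilon_n .$$

The proof, in Appendix C, shows that a strategy attaining the constant $g_n$ must asymptotically agree with (1).

## 5 Numerical Evaluation

The table evaluates the bounds on $R_{\rm central}(T)$ at parameters from the experiments of [5]: $n=40$, $\sigma=0.1$, $R_\mu=0.95$ and $\delta=0.01$, with $g_{40}\approx2.161$. The entries are values of formulas, not simulation results. For [5] we use the explicit bound in their proof,
$$\Big(R_\mu-2\sigma\Phi^{-1}\big(\tfrac{\delta}{2nT}\big)\Big)\Big(\sqrt{\tfrac{2\ln n}{T}}+\tfrac{\ln n}{T}\Big).$$

| $T$ | Upper bound of [5] | Theorem 1 | Lower bound, Theorem 2(a) |
|---|---|---|---|
| $500$ | $0.252$ | $0.0121$ | $0.0088$ |
| $10^4$ | $0.0568$ | $0.00228$ | $0.00196$ |

The guarantee improves by a factor of more than twenty. At $T=10^4$ it is within 17% of the best possible.

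## 6 Conclusion

We have given a high-probability regret bound for the centralized Gaussian bandit in which all three coefficients are optimal, and identified the order of the second term at high confidence. Some questions remain. When $n$ and $\delta$ are both fixed, we locate the coefficient of $\sigma\sqrt T$ only to within $2\sqrt{\delta/(1-\delta)}$. The best constant in Theorem 2(d) is undetermined. Finally, our results concern the centralized benchmark, and we do not know how closely a team that pays for its broadcasts can approach it.

## Appendix A: Proof of Theorem 1

Let $K\subset\mathbb R^n$ be a nonempty compact convex set with $\|p\|\le\rho$ for all $p\in K$. For $s\ge0$, define
$$h(x)=\max_{p\in K}\langle p,x\rangle,\qquad U_s(y)=\mathbb E\,h(y+\sigma\sqrt sZ),\qquad \Psi_s(x)=\min_y\Big\{U_s(y)+\frac{\|x-y\|^2}{2\alpha}\Big\}.$$
The function $U_s$ is convex and Lipschitz. For $s>0$ it is smooth, and $\nabla U_s(y)=\mathbb E\nabla h(y+\sigma\sqrt sZ)\in K$. Adding independent Gaussians gives
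$$\mathbb E\,U_{s-1}(y+\sigma Z)=U_s(y)\qquad(s\ge1).\tag{2}$$

We use standard properties of the Moreau envelope: the minimizer $y$ is unique, and $\Psi_s$ is convex and differentiable with $\nabla\Psi_s(x)=(x-y)/\alpha$. For $s>0$, the first-order condition shows that $p=\nabla\Psi_s(x)$ is the unique solution of the first equation below, and that it satisfies the second:
$$p=\nabla U_s(x-\alpha p),\qquad \Psi_s(x)=U_s(x-\alpha p)+\frac\alpha2\|p\|^2.\tag{3}$$
In particular, $p\in K$.

Call the law of a random vector $\zeta$ *$\sigma$-dominated* if $\mathbb EF(\zeta)\le\mathbb EF(\sigma Z)$ for every convex $F:\mathbb R^n\to\mathbb R$.

**General form of Theorem 1.** *Let $r_t=\mu+\zeta_t$, where the conditional law of $\zeta_t$ given the past is almost surely $\sigma$-dominated. Fix $\alpha>0$ and play $p_t=\nabla\Psi_{T-t+1}(S_{t-1})$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
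$$h(S_T)-\sum_{t=1}^T\langle p_t,r_t\rangle\le\sigma\sqrt T\,\mathbb Eh(Z)+h(\mu)-\langle p_1,\mu\rangle+\frac{\alpha\rho^2}{2}+\frac{\sigma^2\ln(1/\delta)}{\alpha}.\tag{4}$$

**Proof.** For $t=1,\dots,T$, put
$$A_t=\Psi_{T-t}(S_t-\mu)=\Psi_{T-t}(S_{t-1}+\zeta_t),\qquad D_t=A_t-\Psi_{T-t+1}(S_{t-1})-\langle p_t,\zeta_t\rangle .$$
By these definitions,
$$A_t=\big[\Psi_{T-t+1}(S_{t-1})-\langle p_t,\mu\rangle\big]+\langle p_t,r_t\rangle+D_t .$$
For $t=1$, the bracket equals $\Psi_T(0)-\langle p_1,\mu\rangle$. For $t\ge2$, convexity shows that it is at most $\Psi_{T-t+1}(S_{t-1}-\mu)=A_{t-1}$. Summing over $t$,
$$A_T\le\Psi_T(0)-\langle p_1,\mu\rangle+\sum_{t=1}^T\langle p_t,r_t\rangle+\sum_{t=1}^TD_t.\tag{5}$$

Next we bound the two ends. Taking $y=0$ gives $\Psi_T(0)\le U_T(0)=\sigma\sqrt T\,\mathbb Eh(Z)$. For every $q\in K$,
$$\Psi_0(x)\ge\min_y\Big\{\langle q,y\rangle+\frac{\|x-y\|^2}{2\alpha}\Big\}=\langle q,x\rangle-\frac\alpha2\|q\|^2,$$
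so $\Psi_0\ge h-\alpha\rho^2/2$. Since $h$ is subadditive, $A_T\ge h(S_T)-h(\mu)-\alpha\rho^2/2$. Substituting in (5),
$$h(S_T)-\sum_{t=1}^T\langle p_t,r_t\rangle\le\sigma\sqrt T\,\mathbb Eh(Z)+h(\mu)-\langle p_1,\mu\rangle+\frac{\alpha\rho^2}2+\sum_{t=1}^TD_t.\tag{6}$$

It remains to control $\sum_tD_t$. Let $\theta=\alpha/\sigma^2$. Condition on the history before epoch $t$, and write $s=T-t+1$, $x=S_{t-1}$, $p=p_t$ and $y=x-\alpha p$. Then $D_t=d(\zeta_t)$ for the convex function
$$d(v)=\Psi_{s-1}(x+v)-\Psi_s(x)-\langle p,v\rangle .$$
For any $w,z\in\mathbb R^n$, use $y+\sigma z$ as a candidate in the minimum defining $\Psi_{s-1}(x+\sigma w)$:
$$\begin{aligned}\Psi_{s-1}(x+\sigma w)&\le U_{s-1}(y+\sigma z)+\frac{\|\alpha p+\sigma(w-z)\|^2}{2\alpha}\\&=U_{s-1}(y+\sigma z)+\frac\alpha2\|p\|^2+\sigma\langle p,w-z\rangle+\frac{\|w-z\|^2}{2\theta}.\end{aligned}$$
Subtract $\Psi_s(x)+\sigma\langle p,w\rangle$, use (3), and multiply by $\theta$. This gives
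$$\theta\,d(\sigma w)\le f(z)+\tfrac12\|w-z\|^2,\qquad f(z):=\theta\big[U_{s-1}(y+\sigma z)-U_s(y)-\sigma\langle p,z\rangle\big].$$
The function $f$ is Lipschitz, and $\mathbb Ef(Z)=0$ by (2). Taking the infimum over $z$ and applying Lemma 1 below, we obtain $\mathbb Ee^{\theta d(\sigma Z)}\le1$.

Since $e^{\theta d}$ is convex, domination gives $\mathbb E[e^{\theta D_t}\mid\text{past}]\le1$. Therefore $\mathbb E\exp(\theta\sum_tD_t)\le1$, and Markov's inequality yields
$$\Pr\Big(\sum_{t=1}^TD_t>\frac{\sigma^2\ln(1/\delta)}{\alpha}\Big)\le\delta .$$
Together with (6), this proves (4). $\square$

**Deduction of Theorem 1.** Let $u$ be the uniform probability vector, and let $K$ be the probability simplex translated by $-u$. Then
$$\rho^2=1-\tfrac1n,\qquad h(x)=\max_ix_i-\langle u,x\rangle,\qquad \mathbb Eh(Z)=g_n,\qquad \nabla U_s(y)=\pi\Big(\frac{y}{\sigma\sqrt s}\Big)-u .$$
Adding a constant to all coordinates does not change $\pi$. Hence the first equation in (3) is exactly (1) for $P_t=p_t+u$, and $p_1=0$. The left side of (4) equals $\mathrm{Reg}_T$, and $h(\mu)\le(1-1/n)R_\mu$. With the stated $\alpha$, the last two terms of (4) sum to $\sigma\rho\sqrt{2\ln(1/\delta)}$. Dividing by $T$ proves the theorem. $\square$

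**Other reward distributions.** The general form has the following consequences.

- By Jensen's inequality, centered Gaussian noise with any covariance $\Sigma\preceq\sigma^2I$ is $\sigma$-dominated. Theorem 1 holds for it unchanged.
- For a known invertible covariance $\Sigma$, apply (4) with $\sigma=1$ to the rewards $\Sigma^{-1/2}r_t$, taking $K$ to be the image of the simplex under $\Sigma^{1/2}$. After optimizing $\alpha$, the bound is $\sqrt T\,\mathbb E\max_i(\Sigma^{1/2}Z)_i+R_\mu+\sqrt{2\max_i\Sigma_{ii}\ln(1/\delta)}$.
- Van Handel [20, Theorem 1.1] shows that a centered vector with $\Pr(|\langle v,\zeta\rangle|>a)\le2e^{-a^2/2\sigma^2}$ for all unit $v$ and all $a\ge0$ is $C\sigma$-dominated, for an absolute constant $C$. Theorem 1 therefore holds for such noise with $C\sigma$ in place of $\sigma$.

**Lemma 1 (Bobkov and Götze [2]).** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz, and let $Qf(w)=\inf_z\{f(z)+\frac12\|w-z\|^2\}$. Then $\mathbb Ee^{Qf(Z)}\le e^{\mathbb Ef(Z)}$.*

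**Proof.** Let $\gamma$ be the law of $Z$. Talagrand's inequality [19] states that, for every probability measure $\nu$ with finite relative entropy $\mathrm{RE}(\nu\|\gamma)$, there is a coupling of $Y\sim\nu$ and $Z\sim\gamma$ with $\frac12\mathbb E\|Y-Z\|^2\le\mathrm{RE}(\nu\|\gamma)$.

The function $Qf$ is finite and Lipschitz, so we may apply this with $d\nu/d\gamma=e^{Qf}/\mathbb Ee^{Qf(Z)}$. Then
$$\ln\mathbb Ee^{Qf(Z)}=\mathbb E\,Qf(Y)-\mathrm{RE}(\nu\|\gamma)\le\mathbb E\big[Qf(Y)-\tfrac12\|Y-Z\|^2\big]\le\mathbb Ef(Z).\qquad\square$$

## Appendix B: Proof of Theorem 2

Rescale so that $\sigma=1$, and fix any strategy. The symbols $c_j$ and $C_j$ denote positive absolute constants.

When all means are equal, their common value cancels from the regret. We then subtract it from the rewards and write $r_t=\xi_t$. In that case define
$$X=\mathrm{Reg}_T-g_n\sqrt T=\Big(\max_iS_{i,T}-g_n\sqrt T\Big)-\sum_{t=1}^T\langle P_t,r_t\rangle .$$
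Each of the two terms on the right is centered, and its moment generating function at any $a\in\mathbb R$ is at most $e^{a^2T/2}$. For the first term this is Gaussian concentration for Lipschitz functions. For the second it follows by successive conditioning, since $\|P_t\|\le1$. Consequently,
$$\mathbb EX=0,\qquad\|X\|_{L^2}\le2\sqrt T,\qquad\|X\|_{L^8}\le C_1\sqrt T.\tag{7}$$

**Part (a).** Take equal means, and suppose that $\Pr(X>-a)\le\delta$ for some $a>0$. Cantelli's inequality and (7) give
$$1-\delta\le\Pr(X\le-a)\le\frac{4T}{4T+a^2}.$$
Hence $a\le2\sqrt{T\delta/(1-\delta)}$, as required.

**Parts (b) and (c).** If arm $i$ has the largest mean, then
$$\mathrm{Reg}_T\ge\langle e_i-P_1,\mu\rangle+\sum_{t=1}^T\langle e_i-P_t,\xi_t\rangle.\tag{8}$$
Here $i$ may depend on the seed. The summands are martingale differences with conditional variance $\|e_i-P_t\|^2\le2$. By Cantelli's inequality, given the seed, their sum is at least $-\sqrt{2T}$ with probability at least $1/2$. The same holds for the sum over $t\ge2$, given the seed and $\xi_1$.

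For (b), take equal means. Since
$$\frac1n\sum_i\|e_i-P_1\|^2=1-\frac2n+\|P_1\|^2\ge1-\frac1n,$$
we can choose $i$ with $\|e_i-P_1\|^2\ge1-1/n$. The first summand in (8) is then at least $\sqrt{1-1/n}\,\Phi^{-1}(1-3\delta)$ with probability at least $3\delta$. So the regret reaches the value in (b) with probability at least $3\delta/2>\delta$.

For (c), note that the law of $P_1$ does not depend on $\mu$. Some coordinate of $P_1$ is always at most $1/n$, so there is a fixed $i$ with $\Pr(P_{i,1}\le1/n)\ge1/n$. Give this arm mean $\mu_{\max}$ and the others mean $\mu_{\min}$. By (8), the regret is at least $(1-1/n)R_\mu-\sqrt{2T}$ with probability at least $1/(2n)$.

Similarly, at least $n-1$ coordinates of $P_1$ are at most $1/2$, so some fixed $i$ has $\Pr(P_{i,1}\le1/2)\ge1/2$. The same construction gives regret at least $R_\mu/2-\sqrt{2T}$ with probability at least $1/4$.

**Part (d).** Take equal means. Let $\ell=\ln(1/\delta)$, $k=\lceil T/(2\ln n)\rceil$ and $t_0=T-k$. Since $2\ln n>1$ and $T\ge\ln n$,
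$$1\le k\le T,\qquad\frac{T}{2\ln n}\le k\le\frac{3T}{2\ln n}.\tag{9}$$
Let $I$ and $J$ index the largest and second largest coordinates of $S_{t_0}$, with ties broken by index. Choose $b>0$ so that
$$k\min\{b^2,b^4\}=\ell/32 .$$
Define an alternative law for the rewards by setting $r_t=\xi_t$ for $t\le t_0$ and $r_t=\xi_t+b\epsilon_te_I$ for $t>t_0$. The $\epsilon_t$ are uniform signs, independent of each other and of everything else. We regard $X$ as a function of the seed and the rewards, and write $\widetilde{\mathbb E}$ for expectation under the alternative law.

*Step 1: the likelihood ratio.* The density of the alternative law with respect to the original one is
$$L=\prod_{t>t_0}e^{-b^2/2}\cosh(b\,r_{I,t}).$$
Let $B=\frac12\big((\epsilon'_1+\dots+\epsilon'_4)^2-4\big)$ for four independent uniform signs. Expanding $\cosh^4$ and integrating gives $\mathbb EL^4=(\mathbb Ee^{b^2B})^k$. The variable $B$ is centered and lies in $[-2,6]$. Thus $\mathbb Ee^{b^2B}\le e^{6b^2}$, and Hoeffding's lemma gives $\mathbb Ee^{b^2B}\le e^{8b^4}$. It follows that $\mathbb EL^4\le e^{\ell/4}$, that is,
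$$\|L\|_{L^4}\le\delta^{-1/16}.\tag{10}$$

*Step 2: the leader often finishes close to its best rival.* In this step and the next, $S$ denotes the unperturbed walk. Write
$$G=S_{I,T}-\max_{j\ne I}S_{j,T}=Y+\sqrt k\,N,\qquad Y=S_{I,t_0}-\max_{j\ne I}S_{j,T}.$$
Here $N=(S_{I,T}-S_{I,t_0})/\sqrt k$ is standard normal and independent of $Y$. We claim that
$$\Pr\big(|Y|\le C_2\sqrt k\big)\ge\tfrac12.\tag{11}$$

For the upper tail, use
$$Y\le(S_{I,t_0}-S_{J,t_0})-(S_{J,T}-S_{J,t_0}).$$
The first difference has the law of $\sqrt{t_0}$ times the gap between the two largest coordinates of $Z$. By (9), $t_0\le2k\ln n$. The second difference is $\mathcal N(0,k)$. Lemma 2 below therefore gives $\Pr(Y>C_2\sqrt k)\le1/4$ for large enough $C_2$.

For the lower tail, $-Y\le H:=\max_jS_{j,T}-\max_jS_{j,t_0}$. Since $H\ge\sqrt kN$, we have $\mathbb EH_-\le\sqrt k$. By (9),
$$\mathbb EH_+\le g_n(\sqrt T-\sqrt{t_0})+\sqrt k\le\frac{g_nk}{\sqrt T}+\sqrt k\le(\sqrt3+1)\sqrt k .$$
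Markov's inequality gives $\Pr(Y<-C_2\sqrt k)\le1/4$ for large enough $C_2$. This proves (11).

Whenever $|Y|\le C_2\sqrt k$, the conditional density of $G$ given $Y$ is at least $\Phi'(C_2+1)/\sqrt k$ on $[-\sqrt k,\sqrt k]$. Hence
$$\Pr(|G|\le a)\ge c_1\min\{1,a/\sqrt k\}\qquad\text{for all }a>0.\tag{12}$$

*Step 3: the perturbation raises the expected regret.* Under the alternative law, the rewards still have conditional mean zero given the past. The team's expected reward is therefore zero. Let $W=b\sum_{t>t_0}\epsilon_t$, which is symmetric and independent of the unperturbed walk. Then
$$\begin{aligned}\widetilde{\mathbb E}X&=\mathbb E\max_i(S_T+We_I)_i-\mathbb E\max_iS_{i,T}\\&=\mathbb E\big[(G+W)_+-G_+\big]=\tfrac12\,\mathbb E\big(|W|-|G|\big)_+ .\end{aligned}$$
The last equality uses $\frac12(|G+W|+|G-W|)=\max\{|G|,|W|\}$.

We have $\mathbb EW^2=kb^2$ and $\mathbb EW^4\le3k^2b^4$. The Paley–Zygmund inequality gives $\Pr(|W|\ge b\sqrt k/2)\ge3/16$. Combining this with (12) at $a=b\sqrt k/4$,
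$$\widetilde{\mathbb E}X\ge c_2\,b\sqrt k\min\{1,b\}=c_2\sqrt{\ell/32}=:2c\sqrt\ell.\tag{13}$$

*Step 4: return to the original law.* Suppose that $\Pr(X>c\sqrt\ell)\le\delta$. Hölder's inequality with exponents $4$, $8$ and $8/5$, together with (7), (10) and $\delta\le1/T$, gives
$$\begin{aligned}\widetilde{\mathbb E}X&\le c\sqrt\ell+\mathbb E\big[L\,|X|\,\mathbf 1\{X>c\sqrt\ell\}\big]\\&\le c\sqrt\ell+\delta^{-1/16}\,C_1\sqrt T\,\delta^{5/8}\le c\sqrt\ell+C_1 .\end{aligned}$$
Choose $\delta_0$ so that $c\sqrt{\ln(1/\delta_0)}>C_1$. For $\delta\le\delta_0$, the last display contradicts (13). Thus every strategy has $\Pr(X>c\sqrt\ell)>\delta$, which proves (d). $\square$

**Lemma 2.** *Let $Z_{(1)}\ge Z_{(2)}$ be the two largest of $n$ independent standard normal variables. The family $\sqrt{\ln n}\,(Z_{(1)}-Z_{(2)})$, $n\ge2$, is tight.*

**Proof.** This is classical; we give the short argument. Given $Z_{(2)}=z>0$, the variable $Z_{(1)}$ is a standard normal conditioned to exceed $z$. It therefore exceeds $z+a$ with probability at most $e^{-za}$. Hence, for $M>0$,
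$$\Pr\big(\sqrt{\ln n}\,(Z_{(1)}-Z_{(2)})>M\big)\le e^{-M}+\Pr\big(Z_{(2)}<\sqrt{\ln n}\big).$$
The last probability tends to zero because $n(1-\Phi(\sqrt{\ln n}))\to\infty$. Any finite set of values of $n$ is handled by increasing $M$. $\square$

## Appendix C: Proof of Theorem 3

Keep the normalization and notation of Appendix B, and suppose that the theorem fails for some $n$. Then there are horizons $T\to\infty$ and rates $\eta_T$ along which MWU satisfies $X_+/\sqrt T\to0$ in probability. By (7), $X/\sqrt T$ is bounded in $L^8$ and $\mathbb E|X|=2\mathbb EX_+$. Hence $X/\sqrt T\to0$ in $L^1$, and then in $L^2$.

Let $P^*_t$ be strategy (1) tuned for $\delta=1/T$, and let $X^*$ be its centered regret on the same rewards. Theorem 1 and the same argument give $X^*/\sqrt T\to0$ in $L^2$. Since $X-X^*=\sum_t\langle P_t^*-P_t,\xi_t\rangle$, orthogonality of martingale differences yields
$$\frac1T\sum_{t=1}^T\mathbb E\|P_t-P_t^*\|^2=\frac{\mathbb E(X-X^*)^2}{T}\longrightarrow0.\tag{14}$$

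Pass to a subsequence on which $\eta_T\sqrt T\to a\in[0,\infty]$. Fix $v\in(0,1)$ and let $t=\lceil vT\rceil$. The vector $S_{t-1}$ has the law of $\sqrt{t-1}\,Z$. Since $\pi$ is continuous and $\alpha=o(\sqrt T)$, the pair $(P_t,P^*_t)$ converges in law to
$$\Big(\mathrm{softmax}\big(a\sqrt v\,Z\big),\ \pi\big(\sqrt{v/(1-v)}\,Z\big)\Big).$$
Here $\mathrm{softmax}(y)_i\propto e^{y_i}$, and for $a=\infty$ the first entry means the vertex $e_{\arg\max_iZ_i}$. By (14) and bounded convergence, the two entries agree almost surely for almost every $v$.

If $a=\infty$, this is impossible, because all coordinates of $\pi$ are positive. If $a<\infty$, let $v\to1$ along a sequence of values at which the entries agree. The second entry tends to a vertex almost surely, while the first tends to $\mathrm{softmax}(aZ)$, whose coordinates are all positive. This is again a contradiction. $\square$
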